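\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\longthmtitle}[1]{\mbox{} \textit{(#1):}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\mathsf{L}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Mil}{Mil}
\DeclareMathOperator{\cut}{cut}

\begin{document}

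\title{Real-Time Dispatch with Mileage Costs: Nearly Tight Competitive Ratios for Networks with a Line Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Resources that provide frequency regulation are paid for their mileage, the total variation of their output. We study how much an aggregator loses, in operating cost plus mileage, by not knowing the future. The setting is a lossless $n$-bus network with a common mileage price and no hard ramp limits. The regulation signal, loads, resource limits and separable convex costs may vary arbitrarily. We design a deterministic policy that uses no forecast, tracks the signal exactly, and respects all resource and line limits. We compare it with the best schedule in hindsight that leaves a margin on the lines. Under DC power flow, if that schedule has angle margin $\delta$ and bus angles bounded by $R$, the competitive ratio is $O(R/\delta+\log n)$ on every topology. This is optimal in the worst case when $R/\delta\le n^{1/4}$. In the network flow model with relative margin $\epsilon\le1$, the ratio is $O(\epsilon^{-1}\log^2 n)$ for every topology and all line capacities. For this model we prove a lower bound of $\Omega(\epsilon^{-1}\log(2n\epsilon^2))$ when $n^{-1/2}\le\epsilon\le10^{-3}$, and of $\Omega(\sqrt n)$ without a margin. In both models, the factor on the operating cost can be brought arbitrarily close to one, at the expense of a larger factor on the mileage.
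\end{abstract}

\section{Introduction}

An aggregator of distributed energy resources (DERs) receives a new regulation set point every few seconds. It must divide this set point among its resources without overloading any line, while the loads and the available renewable power keep changing. Since FERC Order No.~755~\cite{FERC}, regulation markets have also put a price on mileage, the sum of the absolute changes in a resource's output~\cite{Xu}. Mileage couples decisions across time: whether it pays to move a resource now depends on set points and loads that have not yet been seen.

Srivastava, Chang and Cort\'es~\cite{SCC} proposed a framework for microgrids to take part in these markets. They summarize each microgrid by a capacity, a ramp rate and a cost, and solve an economic dispatch problem at each instant. Their networks have non-overlapping loops, and they list more general topologies as future work. Mileage enters their bids, but their dispatch does not account for it. This raises the question we address: how close can a real-time dispatch come to the schedule that minimizes operating cost plus mileage over the whole regulation period, and how does the answer depend on the network?

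\emph{Literature Review:} Online dispatch with switching costs has been studied for microgrids without line limits~\cite{Lu} and for strongly convex costs with forecasts~\cite{LiQuLi}. With line limits, the problem is an instance of chasing convex bodies~\cite{FL} and functions in the $\ell_1$ norm. The works~\cite{Sellke,AGGT} give competitive ratio $O(n)$, with no need for a margin. For general convex bodies, the $\Omega(\sqrt n)$ lower bound of~\cite{BKLLS} has recently been raised to $\Omega(n)$ in every norm~\cite{Chr}. Any improvement must therefore use the structure of the problem.

Two logarithmic bounds are closest to ours. Bansal and Coester~\cite{BC} obtain ratio $O(\log n)$ for allocating a fixed total among $n$ locations with separable monotone convex costs, along with a refined guarantee on the service cost. They allow unequal movement prices, but have no line limits. Bhattacharya, Buchbinder, Levin and Saranurak~\cite{BBLS} obtain ratio $O(\epsilon^{-1}\log(n/\epsilon))$ for packing and covering constraints when the packing constraints may be violated by a factor $1+\epsilon$. Applied directly to a power network, this gives up exact power balance. It also permits overloads proportional to the load behind a line, which can far exceed the rating of the line. We know of no earlier sublinear bound for general separable convex costs on arbitrary networks with exact balance.

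We borrow several ideas. Solving a regularized program at each instant follows~\cite{BCN}. The moving baseline, the uniform term in the update rates and the truncated logarithmic potential are adapted from~\cite{BC}. Quadratic forms built from a Laplacian appear in online learning~\cite{HPW} and voltage control~\cite{FCL}, and the sign argument in Lemma~\ref{lem:net} is a discrete form of one in~\cite{BS}. Proposition~\ref{prop:flow} combines R\"acke's tree decompositions~\cite{Racke}, in the minimax form of~\cite{AF}, with a depth reduction like that in~\cite{BBMN}. Our lower bounds adapt to networks the device of revealing a hidden point through nearly orthogonal measurements~\cite{BKLLS,BBLS}.

\emph{Statement of Contributions:} Throughout, the network is lossless, mileage has a common price, and hard ramp limits are not imposed. Our first contribution is an abstraction of a network and its line margin by a single number $\kappa$. We show that one can take $\kappa=2R/\delta$ under DC power flow and $\kappa=O(\epsilon^{-1}\log^2n)$ in the flow model of~\cite{SCC}, on every topology. Our second and main contribution is a policy that, given $\gamma\in(0,1]$, has total cost at most
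\[
(1+\gamma)\cdot(\text{operating cost of }g^*)+O\big(\kappa+\gamma^{-2}\log(n/\gamma)\big)\cdot(\text{mileage of }g^*),
\]
plus an arbitrarily small constant, for every schedule $g^*$ that leaves the margin. The coefficients do not depend on the horizon, the sizes of the DERs, or the slopes and curvatures of their costs. Our third contribution is a set of worst-case lower bounds, valid also for randomized policies. They match the competitive ratio under DC power flow when $R/\delta\le n^{1/4}$. In the flow model they match it up to a factor $O(\log n)$ when, for instance, $n^{-1/3}\le\epsilon\le10^{-3}$.

\section{Preliminaries}\label{sec:prelims}

Here we fix notation and state the external results that we use.

\emph{Notation:} We write $[a]^+=\max\{a,0\}$, $\one$ for the vector of ones, and $e_i$ for the $i$th unit vector. For a vector $v$ and an index set $S$, we let $v(S)=\sum_{i\in S}v_i$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

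\emph{Graph Theory:} Let $\V=\{1,\dots,n\}$ with $n\ge2$. The Laplacian $\Lap$ of a connected undirected graph on $\V$ with edge weights $B_{uv}>0$ is defined by
\[
w^\top\Lap\theta=\sum_{uv}B_{uv}(w_u-w_v)(\theta_u-\theta_v).
\]
Its \emph{grounded inverse} $\X$ is obtained by deleting the first row and column of $\Lap$, inverting, and restoring that row and column as zeros. It is positive semidefinite, and positive definite on $\one^\perp$. It satisfies
\begin{equation}\label{eq:LX}
\Lap\X v=v-(\one^\top v)e_1,\qquad \X\Lap\theta=\theta-\theta_1\one .
\end{equation}
An ultrametric is a metric $D'$ with $D'(u,v)\le\max\{D'(u,i),D'(i,v)\}$ for all $u,v,i$. By~\cite{FRT}, for every metric $D$ on $\V$ there is a random ultrametric $D'\ge D$ such that
\begin{equation}\label{eq:frt}
\Ex D'(u,v)\le C_1(\ln n)D(u,v)\quad\text{for all }u,v,
\end{equation}
where $C_1$ is an absolute constant. By rounding up, we may assume that the nonzero values of $D'$ are powers of two.

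\emph{Probability Theory:} A random subset of $\{1,\dots,K\}$ is \emph{4-wise uniform} if the indicators of any four or fewer elements are independent fair bits. By~\cite{ABI}, there is a list of $O(K^2)$ subsets such that a uniformly chosen member is 4-wise uniform. Entropy is measured in bits. Fano's inequality states that if a bit can be guessed from some data with error probability $p$, then its conditional entropy given the data is at most the binary entropy $H_2(p)$.

\section{Frequency Regulation with Mileage Costs}

\subsection{Microgrid Model}

Consider a connected network $(\V,\E)$ whose first bus carries the tie line. At instant $t$, the loads are $l_t\in\real^n$ and the tie line must import $P^0+x_t$, where $P^0$ is the baseline and $x_t$ is the regulation signal. The net demand is $d_t=l_t-(P^0+x_t)e_1$. Several microgrids that share one signal fit this model by joining their tie lines at bus~1.

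Bus $i$ has a DER whose output $g_{i,t}$ lies in a compact interval $[\underline g_{i,t},\overline g_{i,t}]$. The interval is $\{0\}$ if no DER is present. The operating cost $h_{i,t}$ is nonnegative, convex and Lipschitz on this interval, and is $+\infty$ outside it. No bound on the Lipschitz constants is assumed.

The lines constrain the injection $g_t-d_t$. We describe them by two polytopes $\Pc\subseteq\Pc^+\subset\one^\perp$. Injections in $\Pc^+$ respect the line limits, and those in $\Pc$ do so with a margin. Since both polytopes lie in $\one^\perp$, either constraint implies exact tracking of the signal. We consider two models.

\textbf{[M1]: DC power flow.} Let $\Lap$ be the Laplacian of the line susceptances. Given $\Theta_{uv}>0$, an angle margin $\delta>0$ and an angle bound $R>0$, let
\begin{align*}
\Pc&=\{\Lap\theta \mid \theta_1=0,\ \|\theta\|_\infty\le R,\ |\theta_u-\theta_v|\le\Theta_{uv}\ \ \forall uv\in\E\},\\
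\Pc^+&=\{\Lap\theta \mid |\theta_u-\theta_v|\le\Theta_{uv}+\delta\ \ \forall uv\in\E\}.
\end{align*}
The bound $R$ is no restriction if every bus is joined to bus~1 by a path of $\Theta$-length at most $R$.

\textbf{[M2]: Network flow.} Let $\M$ be the incidence matrix. Given positive capacities $\overline\omega$ and a relative margin $\epsilon\in[0,1]$, let
\[
\Pc=\{\M\omega\mid|\omega|\le\overline\omega\},\qquad\Pc^+=(1+\epsilon)\Pc .
\]
This is the model that~\cite{SCC} uses for networks with non-overlapping loops. On a tree it is exact for lossless AC power flow with fixed voltage magnitudes. On a meshed network it treats the loop flows as controllable.

\subsection{Problem Statement}

Fix an initial dispatch $g_0$. The operating cost and the mileage of $g=(g_1,\dots,g_T)$ are
\[
\Op(g)=\sum_{t=1}^T\sum_{i=1}^nh_{i,t}(g_{i,t}),\qquad \Mil(g)=\sum_{t=1}^T\|g_t-g_{t-1}\|_1 .
\]
The market described in~\cite{SCC} clears at one mileage price for all resources. We normalize this price to one, so the total cost is $J=\Op+\Mil$.

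A \emph{benchmark} is any sequence $g^*$ that starts from $g_0^*=g_0$, respects the DER limits, and has $g_t^*-d_t\in\Pc$ for $t\ge1$. It may be chosen in hindsight, and we consider only inputs for which one exists. A \emph{policy} knows the network. At instant $t$ it learns $d_t$ and the current DER limits and costs, and then chooses $g_t$ within those limits with $g_t-d_t\in\Pc^+$. It is \emph{$C$-competitive} if there is a constant $C'$ such that $J(g)\le CJ(g^*)+C'$ for all horizons, inputs and benchmarks. For a randomized policy, $J(g)$ is replaced by its expectation.

\textbf{[P1]: Dispatch without forecasts.} Design a policy with a small competitive ratio on every network. We do this in Sections~\ref{sec:abs} and~\ref{sec:policy}.

\textbf{[P2]: Limits of performance.} Determine how the ratio must depend on the network size and the margin. We address this in Section~\ref{sec:lower}.

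\section{Network Abstractions}\label{sec:abs}

Our policy measures a change of dispatch by the energy it would dissipate in certain virtual resistive networks. The next definition lists what we need from these networks.

\begin{definition}\longthmtitle{Electrical cover}\label{def:cover}
An \emph{electrical cover of size $\kappa$} for $(\Pc,\Pc^+)$ consists of Laplacians $\Lap_1,\dots,\Lap_N$ of connected graphs on $\V$, with grounded inverses $\X_k$, and weights $\pi_k>0$ summing to one, such that
\begin{align}
\|\X_kp\|_\infty&\le\kappa &&\text{for all }p\in\Pc\text{ and all }k,\label{eq:E1}\\
\max_{p\in\Pc^+}w^\top p-\max_{p\in\Pc}w^\top p&\ge\sum_k\pi_k\|\Lap_kw\|_1&&\text{for all }w\in\real^n.\label{eq:E2}
\end{align}
\end{definition}

Condition~\eqref{eq:E1} bounds the virtual angles of a benchmark. Condition~\eqref{eq:E2} says that the margin in direction $w$ pays for the mileage of the corrections $\Lap_kw$. Under DC power flow, the physical network is its own cover. All proofs are given in the Appendix.

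\begin{proposition}\longthmtitle{Cover for DC power flow}\label{prop:dc}
In model [M1], every network has an electrical cover of size $2R/\delta$ with $N=1$.
\end{proposition}

For the flow model we use shallow virtual trees, whose edges need not be physical lines.

\begin{proposition}\longthmtitle{Cover for network flow}\label{prop:flow}
In model [M2] with $\epsilon>0$, every network has an electrical cover of size $O(\epsilon^{-1}\log^2n)$, whatever its capacities.
\end{proposition}

\section{Real-Time Dispatch}\label{sec:policy}

Fix a cover of size $\kappa$, an accuracy $\gamma\in(0,1]$ and an additive tolerance $\iota>0$. We use the following parameters, whose numerical constants are not optimized:
\begin{gather*}
\alpha=\frac{\gamma}{10},\qquad \eta=\frac{\alpha^2}{300},\qquad \Lambda=2\ln\frac{144\,n(\kappa+4)}{\alpha^2},\qquad \beta=\frac{\alpha}{8\Lambda},\\
\eta_0=\frac{4\eta}{\Lambda},\qquad \zeta=\frac{\alpha\beta}{18n},\qquad y_0=\frac{\iota\beta}{100n}.
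\end{gather*}

Each DER has two \emph{sides} $j=(i,\sigma)$, with $\sigma=\pm1$. At the current instant, let $g_i^\circ$ minimize $h_{i,t}$ and define
\[
c_j(b)=h_{i,t}\big(\sigma\max\{b,\sigma g_i^\circ\}\big)-h_{i,t}(g_i^\circ).
\]
This function is nonnegative, nondecreasing and convex. It is finite exactly on $(-\infty,\overline b_j]$, where $\overline b_{(i,+1)}=\overline g_{i,t}$ and $\overline b_{(i,-1)}=-\underline g_{i,t}$. Moreover,
\begin{equation}\label{eq:split}
h_{i,t}(g_i)=h_{i,t}(g_i^\circ)+c_{(i,+1)}(g_i)+c_{(i,-1)}(-g_i).
\end{equation}

The policy stores a dispatch $g^k\in\real^n$ for each virtual network. For each side it stores a \emph{bound} $b_j$ on $\sigma g_i^k$ and a \emph{width} $y_j>0$, which determines how easily that bound moves. Initially $g^k=g_0$, $b_j=\sigma g_{i,0}$ and $y_j=y_0$. A superscript $-$ marks values from the previous instant, and $\Delta g^k=g^k-g^{k,-}$. Each instant has three steps. The first two depend on a scalar $\ell>0$, which the third selects.

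\textbf{[S1]: Widening.} For each side, set
\begin{equation}\label{eq:widen}
r_j=\min\{r\ge0\mid\eta_0\,c_j(b_j^--y_j^--r)\le r\},\qquad \hat y_j=y_j^-+r_j+\ell .
\end{equation}

\textbf{[S2]: Redispatch.} For $b\ge b_j^--\hat y_j$, define
\[
Y_j(b)=\hat y_j+(1-\beta)[b-b_j^-]^+-[b_j^--b]^+,\qquad F_j(b)=\frac1\eta\int_{b_j^-}^b\ln\frac{Y_j(v)}{\hat y_j}\,dv .
\]
Solve the convex program
\begin{equation}\label{eq:prog}
\begin{aligned}
\min_{(g^k),(b_j)}\quad&\sum_k\pi_k(\Delta g^k)^\top\X_k\Delta g^k+\sum_j\big(c_j(b_j)+F_j(b_j)\big)\\
\text{s.t.}\quad&\sum_k\pi_kg^k-d_t\in\Pc^+,\\
&\one^\top(g^k-d_t)=0,\quad\|\X_k(g^k-d_t)\|_\infty\le\kappa+2\quad\forall k,\\
&\sigma g_i^k\le b_{(i,\sigma)}\quad\forall k,i,\sigma .
\end{aligned}
\end{equation}
At its solution, let $a_j=[b_j-b_j^-]^+$, $s_j=[b_j^--b_j]^+$, and
\[
U=\sum_k\pi_k\|\Delta g^k\|_1,\qquad W=W(\ell)=U+\sum_j\big(a_j+c_j(b_j)\big).
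\]

\textbf{[S3]: Choice of scale.} Choose $\ell>0$ such that
\begin{equation}\label{eq:scale}
\zeta W(\ell)\le\ell\le\zeta W(\ell)+2^{-t}y_0 .
\end{equation}
Store the corresponding $g^k$, $b_j$ and $y_j=Y_j(b_j)$, and dispatch $g_t=\sum_k\pi_kg^k$.

The quadratic term in~\eqref{eq:prog} handles congestion. The terms $F_j$ handle the DER limits and costs: a bound that has been pushed outward becomes easier to push further. Step [S3] widens every side by a small fraction of the current cost. This lets the policy adapt to changes of any magnitude.

\begin{lemma}\longthmtitle{The policy is well defined}\label{lem:well}
For every $\ell>0$, problem~\eqref{eq:prog} has a unique solution, and $Y_j(b_j)>0$ there. The function $W$ is bounded and continuous on $(0,\infty)$. Consequently, some $\ell>0$ satisfies~\eqref{eq:scale}, and it can be found by bisection.
\end{lemma}

The following is our main result.

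\begin{theorem}\longthmtitle{Cost of dispatch without forecasts}\label{thm:main}
Suppose $(\Pc,\Pc^+)$ has an electrical cover of size $\kappa$, and let $\gamma\in(0,1]$ and $\iota>0$. The policy [S1]--[S3] respects the DER limits and has $g_t-d_t\in\Pc^+$ at every instant. For every horizon and every benchmark $g^*$,
\[
\Op(g)+\Mil(g)\le(1+\gamma)\Op(g^*)+C_2\Big(\kappa+\frac1{\gamma^2}\ln\frac n\gamma\Big)\Mil(g^*)+\iota ,
\]
where $C_2$ is an absolute constant.
\end{theorem}

Taking $\gamma=1$ and using Propositions~\ref{prop:dc} and~\ref{prop:flow} gives our answer to [P1].

\begin{corollary}\longthmtitle{Competitive ratios on arbitrary networks}\label{cor:main}
On every connected network, there is a deterministic policy with competitive ratio $O(R/\delta+\log n)$ in model [M1], and one with ratio $O(\epsilon^{-1}\log^2n)$ in model [M2] with $\epsilon>0$.
\end{corollary}

\begin{remark}\longthmtitle{Varying line limits and unequal prices}
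The proof uses $\Pc$ and $\Pc^+$ only at the current instant. They may therefore change with time, provided one cover serves all instants. If the mileage prices are unequal and lie in $[1,\overline w]$, running the policy on the costs $h_{i,t}/\overline w$ gives the same bound with its last two terms multiplied by $\overline w$. \hfill$\bullet$
\end{remark}

\section{Limits of Performance}\label{sec:lower}

We now turn to [P2]. The bounds below hold even when the operating costs vanish within the DER limits.

\begin{theorem}\longthmtitle{Lower bounds on the competitive ratio}\label{thm:lower}
The following hold for all policies, deterministic or randomized.
\begin{enumerate}
\item[(i)] On every network, in either model, the ratio is at least $\sum_{m=2}^n1/m$.
\item[(ii)] In model [M1], for all $n\ge2$ and $R,\delta>0$, there is an $n$-bus network on which the ratio is $\Omega(\min\{R/\delta,n^{1/4}\}+\log n)$.
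\item[(iii)] In model [M2], if $n^{-1/2}\le\epsilon\le10^{-3}$, there is an $n$-bus network on which the ratio is $\Omega(\epsilon^{-1}\log(2n\epsilon^2))$.
\end{enumerate}
\end{theorem}

Part (i) is the standard argument for paging and task systems~\cite{BLS}, which we include for completeness. Part (ii) and Corollary~\ref{cor:main} show that the optimal worst-case ratio under DC power flow is of order exactly $R/\delta+\log n$ when $R/\delta\le n^{1/4}$.

Reducing the margin only restricts the policy. Part (iii) with $\epsilon=n^{-1/2}$ therefore gives the lower bound $\Omega(\sqrt n)$ for $\epsilon=0$. Thus no polylogarithmic guarantee can hold on all networks without a margin.

\section{Conclusions}

We have bounded what an aggregator loses by dispatching without forecasts, relative to a schedule that leaves a line margin, when mileage has a common price and ramp limits are absent. Under DC power flow, the worst-case ratio is of order $R/\delta+\log n$ for $R/\delta\le n^{1/4}$. In the flow model, a fixed relative margin makes the ratio polylogarithmic on every topology. A logarithmic gap remains in the latter model. It is also open whether the linear dependence on the spread of mileage prices can be removed, and how to include hard ramp limits, line losses and nonlinear power flow on meshed networks.

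\appendix

This appendix contains the proofs, in the order in which the results were stated.

\subsection*{Proof of Proposition~\ref{prop:dc}}

Take $\Lap_1=(\delta/2)\Lap$. If $p=\Lap\theta\in\Pc$ with $\theta_1=0$, then $\X_1p=2\theta/\delta$ by~\eqref{eq:LX}, which gives~\eqref{eq:E1}. Changing each bus angle by at most $\delta/2$ changes each angle difference by at most $\delta$. Hence $\Pc^+\supseteq\Pc+\Lap_1[-1,1]^n$, which gives~\eqref{eq:E2}. \hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{prop:flow}}

For a nonempty proper subset $A\subset\V$, let $\cut(A)>0$ be the total capacity of the lines leaving $A$. Call a tree $\mathcal T$ on $\V$ \emph{shallow} if each of its paths has at most $2\log_2n$ edges. Removing an edge $f$ of $\mathcal T$ splits $\V$ into a set $A_f$ and its complement. Give $f$ the weight $B_f=\cut(A_f)$. Let $\Lap_{\mathcal T}$, $\X_{\mathcal T}$ and $\cut_{\mathcal T}$ be the Laplacian, grounded inverse and cut function of this weighted tree.

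For $p\in\Pc$, the entries of $\X_{\mathcal T}p$ at the two ends of $f$ differ by $|p(A_f)|/B_f\le1$. Every shallow tree therefore satisfies
\begin{equation}\label{eq:shallow}
\|\X_{\mathcal T}p\|_\infty\le2\log_2n\quad\text{for all }p\in\Pc .
\end{equation}

\emph{From ultrametrics to shallow trees.} Let $D$ be a metric and $D'\ge D$ an ultrametric whose nonzero values are powers of two. Any two balls of $D'$ are nested or disjoint. Call the maximal proper sub-balls of a ball its children. Represent each singleton by its element, and every other ball by the representative of one child of largest cardinality. Join the representative of each remaining child to the representative of the ball. This defines a tree $\mathcal T$ on $\V$, rooted at the representative of $\V$.

Each step toward the root at least doubles the cardinality of the largest ball represented by the current vertex, so $\mathcal T$ is shallow. Let $D_{\mathcal T}(u,v)$ be the $D$-length of the tree path between distinct $u$ and $v$. Consider the path from $u$ to the representative of the smallest ball containing $u$ and $v$. It uses at most one edge for each ball in a nested chain, and that edge is no longer than the $D'$-diameter of the ball. These diameters are distinct powers of two not exceeding $D'(u,v)$. The same holds for $v$, so $D_{\mathcal T}(u,v)\le4D'(u,v)$.

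\emph{Averaging over trees.} Consider the finite zero-sum game in which one player chooses a shallow tree $\mathcal T$, the other chooses a nonempty proper subset $A$, and the first pays $\cut_{\mathcal T}(A)/\cut(A)$. A mixed strategy $(q_A)$ of the second player defines the pseudometric
\[
D(u,v)=\sum_{A\text{ separating }u,v}\frac{q_A}{\cut(A)},\qquad\text{with}\quad\sum_{uv\in\E}\overline\omega_{uv}D(u,v)=1 .
\]
By the definition of the weights $B_f$, the expected payment of $\mathcal T$ is
\[
\sum_{f=uv\in\mathcal T}B_fD(u,v)=\sum_{uv\in\E}\overline\omega_{uv}D_{\mathcal T}(u,v).
\]
Apply~\eqref{eq:frt} and the construction above. If $D$ is not a metric, first add a positive constant to its off-diagonal values and then let that constant tend to zero. We find that some shallow tree pays at most $\Gamma=4C_1\ln n$.

By the minimax theorem, there are shallow trees $\mathcal T_k$ and probabilities $\pi_k>0$ with $\sum_k\pi_k\cut_{\mathcal T_k}(A)\le\Gamma\cut(A)$ for all $A$. Integrating this over the level sets of $w\in\real^n$ gives
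\[
\sum_k\pi_k\|\Lap_{\mathcal T_k}w\|_1\le2\sum_k\pi_k\sum_{f=uv\in\mathcal T_k}B_f|w_u-w_v|\le2\Gamma\sum_{uv\in\E}\overline\omega_{uv}|w_u-w_v|=2\Gamma\max_{p\in\Pc}w^\top p .
\]
Thus $\Lap_k=\frac{\epsilon}{2\Gamma}\Lap_{\mathcal T_k}$ satisfies~\eqref{eq:E2}. By~\eqref{eq:shallow}, it satisfies~\eqref{eq:E1} with $\kappa=4\Gamma\epsilon^{-1}\log_2n$. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:well}}

The minimum in~\eqref{eq:widen} exists because $c_j$ is lower semicontinuous and vanishes far to the left. Since $c_j(b_j^--y_j^--r_j)$ is finite and $\ell>0$, we have $b_j^--\hat y_j<\overline b_j$. Hence, by~\eqref{eq:E1}, the choice $g^k=g_t^*$, $b_j=\overline b_j$ is feasible and has $Y_j(b_j)>0$.

All feasible points with finite objective lie in a compact set that does not depend on $\ell$. The objective is continuous and strictly convex on these points, so a unique minimizer exists. The derivative of $F_j$ tends to $-\infty$ as $Y_j\to0$, while the other terms are Lipschitz. If some $Y_j(b_j)$ were zero, moving slightly toward the feasible point above would lower the objective. So $Y_j(b_j)>0$ at the minimizer. Compactness also shows that $W$ is bounded.

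Let $\ell_m\to\ell>0$. The minimizer for $\ell$ is feasible for $\ell_m$ when $m$ is large, because its widths are positive. The objective is jointly continuous in $\ell$ and the variables. Every limit point of the minimizers for $\ell_m$ is therefore a minimizer for $\ell$. By uniqueness, $W$ is continuous.

Finally, $\ell-\zeta W(\ell)$ is continuous, is at most $\ell$, and tends to infinity with $\ell$. It therefore takes the value $2^{-t-1}y_0$, and bisection toward this value reaches~\eqref{eq:scale} in finitely many steps. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:main}}

Feasibility follows from the constraints of~\eqref{eq:prog} and $b_j\le\overline b_j$. To bound the cost, fix a benchmark and an instant $t$. Let $\Delta g^*=g_t^*-g_{t-1}^*$, and let $z_j=\sigma g_{i,t}^*$ for $j=(i,\sigma)$.

The constraints of~\eqref{eq:prog} are polyhedral, and its objective is Lipschitz on its domain near the minimizer. Hence there are multipliers such that
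\begin{align}
2\X_k\Delta g^k+w+\X_k\mu^k+\nu^k&\in\real\one\quad\text{for all }k,\label{eq:kkt1}\\
\ln(y_j/\hat y_j)&=\eta(\nu_j-c_j')\quad\text{for all }j.\label{eq:kkt2}
\end{align}
They have the following properties.
\begin{itemize}
\item The vector $w$ is normal to $\Pc^+$ at $g_t-d_t$.
\item The vector $\mu^k$ is normal to $[-\kappa-2,\kappa+2]^n$ at $\X_k(g^k-d_t)$.
\item We have $\nu_i^k=\nu^k_{(i,+1)}-\nu^k_{(i,-1)}$, where $\nu_j^k\ge0$ vanishes unless $\sigma g_i^k=b_j$.
\item We have $\nu_j=\sum_k\pi_k\nu_j^k$, and $c_j'\ge0$ is a subgradient of $c_j$ at $b_j$.
\end{itemize}

We use one potential for the network and one for each side. The terms $\nu_j(b_j-z_j)$ will appear in their estimates with opposite signs. The network potential is
\[
V_t=\sum_k\pi_k(g^k-g_t^*)^\top\X_k(g^k-g_t^*).
\]

\begin{alemma}\longthmtitle{Estimates for the network}\label{lem:net}
Let $G=4(\kappa+1)$. Then
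\begin{align}
V_t-V_{t-1}+2U&\le\sum_j\big(4s_j-\nu_j(b_j-z_j)\big)+(G+2)\|\Delta g^*\|_1,\label{eq:N1}\\
V_t-V_{t-1}&\le GU+G\|\Delta g^*\|_1.\label{eq:N2}
\end{align}
\end{alemma}

\begin{proof}
Let $Q=\sum_k\pi_k(\|\Lap_kw\|_1+2\|\mu^k\|_1)$. We first bound the movement $U$. Multiply~\eqref{eq:kkt1} by $\Lap_k/2$, and use~\eqref{eq:LX} and $\one^\top\Delta g^k=\one^\top\Delta g^*$. This gives
\begin{equation}\label{eq:ripple}
\Delta g^k+\tfrac12\Lap_k\nu^k=(\one^\top\Delta g^*)e_1-\tfrac12\big(\Lap_kw+\mu^k-(\one^\top\mu^k)e_1\big).
\end{equation}
Let $\tau_i$ be the sign of $\nu_i^k$ if $\nu_i^k\ne0$, and the sign of $\Delta g_i^k$ otherwise. If $\nu_u^k>\nu_v^k$, then $\tau_u\ge\tau_v$. Hence $\tau^\top\Lap_k\nu^k\ge0$.

If $\nu_i^k\neq0$, then for $j=(i,\tau_i)$ we have
\[
\tau_ig_i^k=b_j\ge b_j^--s_j\ge\tau_ig_i^{k,-}-s_j ,
\]
and so $\tau_i\Delta g_i^k\ge|\Delta g_i^k|-2s_j$. Thus $\tau^\top\Delta g^k\ge\|\Delta g^k\|_1-2\sum_js_j$. Multiplying~\eqref{eq:ripple} by $\tau^\top$ and averaging over $k$ yields
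\begin{equation}\label{eq:U}
U\le2\sum_js_j+\|\Delta g^*\|_1+Q/2 .
\end{equation}

Next let $v^k=g^k-g_t^*$. By~\eqref{eq:E1} and the constraints of~\eqref{eq:prog}, $2\|\X_kv^k\|_\infty\le G$. Convexity gives
\begin{equation}\label{eq:dV}
V_t-V_{t-1}\le2\sum_k\pi_k(v^k)^\top\X_k(\Delta g^k-\Delta g^*),
\end{equation}
which implies~\eqref{eq:N2}. By~\eqref{eq:E2}, $w^\top(g_t-g_t^*)\ge\sum_k\pi_k\|\Lap_kw\|_1$. By~\eqref{eq:E1}, $(\mu^k)^\top\X_kv^k\ge2\|\mu^k\|_1$. Since $\one^\top v^k=0$, equation~\eqref{eq:kkt1} and complementary slackness give
\[
2\sum_k\pi_k(v^k)^\top\X_k\Delta g^k\le-Q-\sum_j\nu_j(b_j-z_j).
\]
Substituting this in~\eqref{eq:dV} and eliminating $Q$ by~\eqref{eq:U} proves~\eqref{eq:N1}.
\end{proof}

We now define the potential of a side. For $u\in\real$ and $y>0$, let
\[
\phi_+(u,y)=\max_{0\le\lambda\le\Lambda}\{\lambda u-y(e^\lambda-1)\},\qquad
\phi_-(u,y)=\max_{-\Lambda\le\lambda\le0}\{\lambda u-y(e^\lambda-1)\}.
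\]
Both functions are nonnegative and convex. In each case the maximizer $\lambda$ is unique, and $e^\lambda$ is the point of $[1,e^\Lambda]$, respectively $[e^{-\Lambda},1]$, nearest to $u/y$. Hence $\partial_u\phi_\pm=\lambda$, and
\begin{equation}\label{eq:der}
y\,\partial_y\phi_+=-\min\{[u-y]^+,(e^\Lambda-1)y\},\qquad
y\,\partial_y\phi_-=\min\{[y-u]^+,(1-e^{-\Lambda})y\}.
\end{equation}
With $u=z-b+y$, define
\[
\Phi(z;b,y)=\underbrace{\frac{\phi_+(u,y)+(1-\alpha)\phi_-(u,y)}{\eta}}_{\Phi_1}+\underbrace{4y+\frac5\beta[u]^+}_{\Phi_2}.
\]
This function is nonnegative and $(\Lambda/\eta+5/\beta)$-Lipschitz in $z$.

Let $\psi(\lambda)=e^\lambda-1-\lambda\ge0$. Since $\Lambda>20$, we have $\psi(\Lambda)\ge\Lambda e^{\Lambda/2}$. Direct substitution then shows that
\begin{equation}\label{eq:par}
\begin{gathered}
4\beta\Lambda=\frac\alpha2,\qquad10\eta\le\frac\alpha2,\qquad\beta+e^{-\Lambda}\le2\alpha,\qquad\frac{9\eta_0}\beta\le\alpha,\\
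\frac{\psi(-\Lambda)}\eta\ge\frac2{\eta_0},\qquad\frac{1-\alpha}{\eta_0}\ge4,\qquad\zeta\psi(\Lambda)\ge\kappa+4 .
\end{gathered}
\end{equation}

\begin{alemma}\longthmtitle{Estimates for one side}\label{lem:side}
Fix a side and drop the index $j$. Let
\[
\Delta\Phi=\Phi(z;b,y)-\Phi(z;b^-,y^-),\qquad Z=(1+\alpha)c(z)+9\ell/\beta,\qquad\hat u=z-b^-+\hat y .
\]
Call the side \emph{saturated} if $\hat u>e^\Lambda\hat y$. If it is not saturated, then
\begin{equation}\label{eq:D1}
\Delta\Phi+4s+a+(1-3\alpha)c(b)\le\nu(b-z)+Z .
\end{equation}
In all cases, with $I=1$ for a saturated side and $I=0$ otherwise,
\begin{equation}\label{eq:D2}
\Delta\Phi\le3a/\eta+Z-I\psi(\Lambda)\ell/\eta .
\end{equation}
\end{alemma}

\begin{proof}
\emph{Widening.} Let $m=b^--y^-$. Let $\chi=1$ if $z\le m-r$, and $\chi=0$ otherwise. Step [S1] adds $r$ and then $\ell$ to both $u$ and $y$. Adding $v\ge0$ to both arguments lowers $\phi_\pm$ by at least $v\psi(\lambda)$, where $\lambda$ is the maximizer at the new point. In particular, neither function increases.

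Suppose $\chi=0$. Then $r\le\eta_0c(z)$. Indeed, if $r>0$, every $r'<r$ close to $r$ satisfies $r'<\eta_0c(m-r')\le\eta_0c(z)$. So adding $r$ raises $\Phi$ by at most $9r/\beta\le\alpha c(z)$.

Suppose $\chi=1$. Then $u\le0$ after $r$ is added, so the maximizer for $\phi_-$ is $-\Lambda$. By~\eqref{eq:par}, $\Phi_1$ falls by at least $2(1-\alpha)r/\eta_0$, while $\Phi_2$ rises by $4r\le(1-\alpha)r/\eta_0$.

Adding $\ell$ raises $\Phi_2$ by at most $9\ell/\beta$. On a saturated side it also lowers $\phi_+$ by at least $\psi(\Lambda)\ell$. Altogether,
\begin{equation}\label{eq:wid}
\Phi(z;b^-,\hat y)-\Phi(z;b^-,y^-)\le\alpha c(z)+\frac{9\ell}\beta-\frac{(1-\alpha)\chi r}{\eta_0}-\frac{I\psi(\Lambda)\ell}\eta .
\end{equation}

\emph{Redispatch.} Step [S2] moves $(\hat u,\hat y)$ to $(u,y)$, where $u=\hat u-\beta a$ and $y=\hat y+(1-\beta)a-s$. Write $\Delta'$ for changes in this step. By~\eqref{eq:kkt2}, $q=\ln(y/\hat y)=\eta(\nu-c')$. If $a>0$, then $(1-\beta)a=y-\hat y\le qy\le\eta\nu y$. So in all cases
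\begin{equation}\label{eq:a}
a\le2\eta\nu y .
\end{equation}
If $q<0$, then $a=0$ and $u=\hat u$.

We change the second argument first, integrating~\eqref{eq:der} with respect to $\ln y$, and then lower the first argument by $\beta a$. For $\phi_+$ we obtain
\begin{equation}\label{eq:plus}
\Delta'\phi_+\le-q[z-b]^+\qquad\text{if $q<0$ or the side is not saturated.}
\end{equation}
Indeed, for $q<0$ the integrand has absolute value at most $[u-y]^+=[z-b]^+$. For $q\ge0$ on an unsaturated side, the first minimum in~\eqref{eq:der} equals its first entry throughout, and this is at least $[\hat u-y]^+\ge[z-b]^+$. Lowering the first argument does not increase $\phi_+$.

For $\phi_-$, let $f=\min\{[b-z]^+,(1-e^{-\Lambda})y\}$. The second expression in~\eqref{eq:der} is nondecreasing in $y$ and nonincreasing in $u$. So changing the second argument changes $\phi_-$ by at most $qf$, for either sign of $q$. Lowering the first argument adds at most $\beta a|\lambda|$, where $\lambda$ is the maximizer at $(u,y)$.

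We have $|\lambda|\le2\Lambda[b-z]^+/y$. This is clear if $b-z\le0$ or $b-z\ge y/2$. Otherwise it follows from $-\ln(1-v)\le2v$ for $v\in[0,1/2]$. Using~\eqref{eq:a} and~\eqref{eq:par}, we get
\begin{equation}\label{eq:minus}
\Delta'\phi_-/\eta\le(\nu-c')f+\tfrac\alpha2\nu[b-z]^+ .
\end{equation}

We claim that an unsaturated side satisfies
\begin{equation}\label{eq:Phi1}
\Delta'\Phi_1+(1-3\alpha)c(b)\le\nu(b-z)-\tfrac\alpha2\nu[b-z]^++c(z)+\frac{(1-\alpha)\chi r}{\eta_0}.
\end{equation}
If $z\ge b$, then $f=0$. The claim follows from~\eqref{eq:plus}, \eqref{eq:minus} and $c'(z-b)\le c(z)-c(b)$.

If $z<b$, then $\Delta'\phi_+\le0$ and $c'f\ge c(b)-c(b-f)$. Let $\hat m=b^--\hat y=m-r-\ell$. Either $b-f=z$, or $b-f=\hat m+\beta a+e^{-\Lambda}y$. In the second case, $b-\hat m=y+\beta a\ge\max\{a,y\}$, so convexity and~\eqref{eq:par} give $c(b-f)\le c(\hat m)+2\alpha c(b)$. Moreover, $c(\hat m)\le c(m-r)$, which is at most $c(z)$ if $\chi=0$ and at most $r/\eta_0$ if $\chi=1$. In both cases, therefore,
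\[
c'f\ge(1-2\alpha)c(b)-c(z)-\chi r/\eta_0 .
\]
Insert this and $f\le b-z$ in~\eqref{eq:minus}, and multiply by $1-\alpha$. This proves~\eqref{eq:Phi1}.

Next consider $\Phi_2$. If $u\ge0$, then $\Delta'\Phi_2\le4a-4s-5a$. If $u<0$, then $\Delta'\Phi_2\le4a-4s$ and $y<b-z$, so~\eqref{eq:a} gives $5a\le10\eta\nu(b-z)$. In both cases,
\begin{equation}\label{eq:Phi2}
\Delta'\Phi_2+4s+a\le\tfrac\alpha2\nu[b-z]^+ .
\end{equation}
Adding~\eqref{eq:wid}, \eqref{eq:Phi1} and~\eqref{eq:Phi2} proves~\eqref{eq:D1}.

It remains to prove~\eqref{eq:D2}. If $q\ge0$, then $\Delta'\phi_+\le0$ and $\Delta'\phi_-\le a+\Lambda\beta a\le2a$. If $q<0$, then $\Delta'\phi_-\le0$, and~\eqref{eq:plus} gives $\Delta'\phi_+/\eta\le c'[z-b]^+\le c(z)$. In both cases $\Delta'\Phi_2\le4a\le a/\eta$. Hence $\Delta'\Phi\le3a/\eta+c(z)$, and adding~\eqref{eq:wid} completes the proof.
\end{proof}

We now combine the two lemmas. Let $\Psi_t=V_t+\sum_j\Phi(z_j;b_j,y_j)\ge0$, and let
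\[
C_*=G+2+2\Lambda/\eta+10/\beta .
\]
We claim that
\begin{equation}\label{eq:step}
\Psi_t-\Psi_{t-1}+(1-4\alpha)W\le(1+\alpha)\sum_jc_j(z_j)+C_*\|\Delta g^*\|_1+\frac{18n}\beta2^{-t}y_0 .
\end{equation}
Replacing the previous values of $z_j$ by the current ones raises the sum of the side potentials by at most $2(\Lambda/\eta+5/\beta)\|\Delta g^*\|_1$. By~\eqref{eq:scale}, the terms $9\ell/\beta$ of the $2n$ sides add up to at most $\alpha W+(18n/\beta)2^{-t}y_0$.

If no side is saturated, add~\eqref{eq:N1} to the inequalities~\eqref{eq:D1} for all sides. The terms $4s_j$ and $\nu_j(b_j-z_j)$ cancel, and~\eqref{eq:step} follows.

If some side is saturated, add~\eqref{eq:N2} to the inequalities~\eqref{eq:D2} for all sides. By~\eqref{eq:scale} and~\eqref{eq:par}, $\psi(\Lambda)\ell\ge(\kappa+4)W$. Since $U\le W$ and $\sum_ja_j\le W$, the total coefficient of $W$ on the right is at most
\[
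G+\frac3\eta+\alpha-\frac{\kappa+4}\eta\le-1 ,
\]
and~\eqref{eq:step} follows again.

Initially $V_0=0$ and $u=y=y_0$ on every side, so $\Psi_0\le18ny_0/\beta$. Sum~\eqref{eq:step} over $t$ and divide by $1-4\alpha\ge0.6$. Since $(1+\alpha)/(1-4\alpha)\le1+\gamma$, we obtain
\[
\sum_tW\le(1+\gamma)\sum_t\sum_jc_j(z_j)+2C_*\Mil(g^*)+\iota .
\]
Let $h^\circ=\sum_{t,i}\min h_{i,t}\ge0$. By~\eqref{eq:split}, the double sum equals $\Op(g^*)-h^\circ$. Also $\|g_t-g_{t-1}\|_1\le U$ and $c_j(\sigma g_{i,t})\le c_j(b_j)$, so $J(g)\le h^\circ+\sum_tW$.

Finally, $C_*=O(\kappa+\gamma^{-2}\ln(n(\kappa+4)/\gamma))$. The inequality $\ln v\le v$, applied to $v=\gamma^2(\kappa+4)$, gives
\[
\gamma^{-2}\ln(\kappa+4)\le\kappa+4+2\gamma^{-2}\ln(1/\gamma).
\]
Hence $C_*=O(\kappa+\gamma^{-2}\ln(n/\gamma))$, as required. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:lower}}

In each part, $g_0=0$, the costs vanish within the DER limits, and the input consists of independent random phases. We bound the expected mileage of the policy per phase from below, and the mileage of a benchmark per phase from above. Letting the number of phases grow removes the additive constant in the definition of competitiveness.

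\emph{Part (i).} Choose $\rho>0$ so small that $\rho(e_i-e_1)\in\Pc$ for all $i$, and let $d_t=\rho e_1$. A phase starts with all DER limits equal to $[0,\rho]$. The limits are then changed to $\{0\}$ one at a time, in uniformly random order, until one DER remains. The benchmark uses only that DER, and pays at most $2\rho$ per phase.

When $m$ DERs remain, the next one to be removed has expected output $\rho/m$ under the policy. This output must be moved to the others, at expected mileage at least $2\rho/m$. Summing over $m=2,\dots,n$ proves (i).

The other two parts use the following estimate.

\begin{alemma}\longthmtitle{Coarse sums reveal hidden bits slowly}\label{lem:bits}
There is an absolute constant $c_0>0$ with the following property. Let $\xi$ be uniform on $\{0,1\}^K$. Let $S_1,S_2,\dots$ be 4-wise uniform sets, independent of each other and of $\xi$. Put $\rho=\sqrt K/1000$ and $O_m=\rho\lfloor\xi(S_m)/\rho\rfloor$. Let $m\le\lceil c_0K\rceil$, and let $\hat g\in\real^K$ be a function of $(S_i,O_i)_{i<m}$ and of data independent of $\xi$ and the sets. Then
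\[
\Ex|\hat g(S_m)-\xi(S_m)|\ge\sqrt K/70 .
\]
\end{alemma}

\begin{proof}
Given $S_i$, the standard deviation of $\xi(S_i)$ is at most $\sqrt K/2$. The integer $O_i/\rho$ thus has conditional variance bounded by an absolute constant, so its conditional entropy is at most an absolute constant $C_3$. Take $c_0=1/(2C_3)$. The data that determine $\hat g$ then carry at most $(m-1)C_3\le K/2$ bits of information about $\xi$.

Round each entry of $\hat g$ to the nearer of $0$ and $1$, and let $p$ be the expected fraction of errors. Fano's inequality and the concavity of $H_2$ give $H_2(p)\ge1/2$. Hence $p\ge1/10$, and $\Ex\|\hat g-\xi\|_1\ge K/20$.

For a fixed vector $v$, write $Z=2v(S_m)=\one^\top v+\sum_i\tau_iv_i$, where the signs $\tau_i$ are fair and 4-wise independent. Expanding gives $\Ex Z^2\ge\|v\|_2^2$ and $\Ex Z^4\le3(\Ex Z^2)^2$. By H\"older's inequality,
\[
\Ex|Z|\ge\sqrt{\Ex Z^2/3}\ge\|v\|_1/\sqrt{3K}.
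\]
Since $S_m$ is independent of $\hat g-\xi$, the expectation in the statement is at least $\sqrt K/(40\sqrt3)\ge\sqrt K/70$.
\end{proof}

In both constructions, $\hat g_i$ will be the total output of the policy on the $i$th of $K$ disjoint groups of buses. A \emph{probe} of a set $S$, with rounded sum $O$, is a pair of instants that reveal only $(S,O)$ and data independent of $\xi$ and the later sets. The first instant forces $\hat g(S)\le\xi(S)+5\rho$, and the second forces $\hat g(S)\ge\xi(S)-5\rho$.

The mileage during a probe is at least $|\hat g(S)-\xi(S)|-5\rho$, with $\hat g$ evaluated just before the probe. By Lemma~\ref{lem:bits}, a sequence of $\lceil c_0K\rceil$ probes costs the policy, in expectation, at least
\begin{equation}\label{eq:probe}
c_0K\sqrt K\Big(\frac1{70}-\frac1{200}\Big)=\Omega(K^{3/2}).
\end{equation}

\emph{Part (ii).} By scaling angles and powers, assume $R=1$. Let $K\ge1$ satisfy $\delta\le1/(1000\sqrt K)$, so that $(K+1)\delta\le2\rho$. Let $\mathcal S$ be the list of $O(K^2)$ sets from Section~\ref{sec:prelims}.

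Join $K$ \emph{terminal} buses to bus~1 by lines of susceptance one. For each $S\in\mathcal S$, add a bus $v_S$. Join it to each terminal in $S$ with susceptance $\tau=\rho/(K|\mathcal S|)$, and to bus~1 with susceptance $\tau(K+1-|S|)$. Let $\Theta_{uv}=1$ for lines at bus~1 and $\Theta_{uv}=2$ for the others. The DER limits are $[0,1]$ at the terminals, $[-K,0]$ at bus~1, and $\{0\}$ elsewhere. Let $\hat g$ be the vector of terminal outputs.

For $g$ within these limits, the maximum principle shows that all entries of $\X g$ lie in $[0,1]$. The balance equation at a terminal then shows that its entry differs from its output by at most $\tau|\mathcal S|$. The balance equation at $v_S$ therefore gives
\begin{equation}\label{eq:sensor}
|(K+1)(\X g)_{v_S}-\hat g(S)|\le\rho .
\end{equation}

In each phase we draw a new $\xi$. The benchmark sets the terminal outputs to $\xi$ and balances them at bus~1, at a cost of at most $2K$. To probe $S$, use the demand $d=-\vartheta\Lap e_{v_S}$. This adds $\vartheta$ to the angle at $v_S$ and changes no other angle. At the two instants, take
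\[
\vartheta=1-\frac{O+2\rho}{K+1}\qquad\text{and}\qquad\vartheta=-1-\frac{O-\rho}{K+1}.
\]
By~\eqref{eq:sensor} and $O\le\xi(S)<O+\rho$, the benchmark's angle at $v_S$ lies in $[-1,1]$ at both instants. So its injection lies in $\Pc$.

For the policy, the line from $v_S$ to bus~1 forces $\hat g(S)\le O+5\rho$ at the first instant and $\hat g(S)\ge O-4\rho$ at the second. This is a probe, so~\eqref{eq:probe} gives ratio $\Omega(\sqrt K)$.

Take the largest admissible $K$ for which the network has at most $n$ buses, and attach the remaining buses as leaves of bus~1. The ratio is then $\Omega(\min\{1/\delta,n^{1/4}\})$. If no $K\ge1$ is admissible, this minimum is bounded by an absolute constant. In either case, combining with part (i) proves (ii).

\emph{Part (iii).} Let $K=\lfloor(1000\epsilon)^{-2}\rfloor\ge1$, so that $2\epsilon K\le2\rho$. Let $H=\lfloor\log_2((n-2)/K)\rfloor$, which is at least $\log_2(2n\epsilon^2)$. Join buses 1 and 2 by $K$ disjoint paths, each with $2^H$ interior buses. Attach any remaining buses as leaves. All lines have $\overline\omega=2$. The DER limits are $[0,1]$ at the interior buses of the paths and $\{0\}$ elsewhere.

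In each phase, the benchmark produces one unit at a uniformly random interior bus of each path, independently across paths. This costs at most $2K$. The phase has $H$ stages. At the start of a stage, each path has a current interval that contains its producing bus, initially the whole interior. Let $\xi_i=1$ if the producing bus of path $i$ lies in the half of this interval nearer to bus~2, and $\xi_i=0$ otherwise. After the stage, each interval is replaced by the half containing the producing bus. The vector $\xi$ is uniform and independent of the earlier stages.

The $i$th group consists of the interior buses of path $i$ between bus~2 and the midpoint of the current interval. To probe $S$, let $A$ consist of bus~2 and the groups indexed by $S$. Then $g(A)=\hat g(S)$ and $g^*(A)=\xi(S)$. Exactly one line of each path leaves $A$. Use the demand
\[
d=\vartheta e_2+(K-\vartheta)e_1+2\sigma\sum_{uv\in\E,\ u\in A,\ v\notin A}(e_v-e_u),
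\]
with $(\vartheta,\sigma)=(O+\rho,1)$ at the first instant and $(\vartheta,\sigma)=(O,-1)$ at the second.

To see that $g^*-d\in\Pc$, add the following three flows.
\begin{itemize}
\item Send $2\sigma$ out of $A$ on each line leaving $A$.
\item Send each produced unit along its path to whichever of buses 1 and 2 lies on its side of the cut.
\item Send $(\vartheta-\xi(S))/K$ along each path from bus~1 to bus~2.
\end{itemize}
The third flow has magnitude at most one, and it opposes the first on the cut lines. The second does not use those lines. Thus no line carries more than two units.

The policy must satisfy $|g(A)-d(A)|\le2K(1+\epsilon)$, where $d(A)=\vartheta-2\sigma K$. This forces $\hat g(S)\le O+3\rho$ at the first instant and $\hat g(S)\ge O-2\rho$ at the second, so we again have a probe. By~\eqref{eq:probe}, each stage costs the policy $\Omega(K^{3/2})$ in expectation. The ratio is therefore $\Omega(H\sqrt K)=\Omega(\epsilon^{-1}\log(2n\epsilon^2))$. \hfill$\blacksquare$

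\end{document}
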